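# Limits of tractable approximations for stochastic preferences based on weighted worst-case scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noyan and Rudolf showed that multivariate stochastic benchmarking constraints based on min-biaffine scalarization functions admit finite, but possibly exponential, linear formulations. We ask how much can be saved if the risk of the benchmark may be exceeded by a factor $\kappa$. We consider weighted worst-case scalarization with $n$ equally likely scenarios, nonpositive outcomes, and weights in the unit simplex. For conditional value-at-risk (CVaR) at a fixed level $\alpha$ and $6\le\kappa\le n/\log^{10}n$, we show that $2^{O(n/\kappa)}$ scalarization vectors always suffice. Conversely, for some benchmarks with quasi-polynomially many criteria, every linear formulation has size $2^{\Omega(n/(\kappa\log\kappa))}$, whatever auxiliary variables it uses. For each fixed $\varepsilon>0$, polynomially many criteria are enough to rule out the factor $n^{1-\varepsilon}$ for all linear and semidefinite formulations of polynomial size. Under linear scalarization, by comparison, one constraint per criterion achieves the constant factor $1/\alpha$. The lower bounds are unconditional and also hold for second-order stochastic dominance. They follow from a theorem that covers all law-invariant coherent risk measures.

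**Keywords:** stochastic programming; multicriteria; conditional value-at-risk; stochastic dominance; scalarization; extended formulations

---

**1. Introduction** A decision maker who faces several uncertain performance measures can control risk by requiring the outcome of a decision to be preferable to a benchmark. A common way to compare the two random vectors is to scalarize them, and to impose a univariate preference relation for every admissible vector of weights. The result is a continuum of constraints, so the usefulness of the model depends on how concisely these constraints can be expressed.

Most of the literature concerns linear scalarization. Dentcheva and Ruszczyński (2009) and Homem-de-Mello and Mehrotra (2009) study second-order stochastic dominance (SSD), while Noyan and Rudolf (2013) study CVaR and other coherent risk measures. In finite probability spaces the latter two works reduce the continuum to finitely many constraints, which are then generated as cuts (see also Küçükyavuz and Noyan, 2016). Armbruster and Luedtke (2015) obtain a compact formulation by passing to a more demanding, utility-based relation.

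Noyan and Rudolf (2016) extend the finite representation to *min-biaffine* scalarization functions. Their main computational example is the weighted worst-case function $\min_j c_jx_j$, applied to nonpositive outcomes. They note that their linear programs can be exponentially large, and they find this function much harder to handle than the weighted sum. This leaves open whether the difficulty belongs to their formulation or to the preference relation itself. Auxiliary variables, conic constraints, or a tolerance in the benchmark might conceivably remove it.

We show that, when the number of criteria may grow, none of these remedies succeeds. Let the $n$ scenarios be equally likely, let the weights range over the unit simplex, and let $\psi(s)$ be the risk that a law-invariant coherent risk measure assigns to a unit loss in $s$ scenarios. For $4\log^9n\le s\le2^{-14}n$ we prove two complementary statements. First, $2^{O(s\log(n/s))}$ scalarization vectors enforce the constraint on nonpositive outcomes within the factor $2/\psi(s)$. Second, for a suitable benchmark with quasi-polynomially many criteria, every linear formulation that achieves the factor $2^{-14}/\psi(s)$ has size $2^{\Omega(s/\log(n/s))}$. A similar bound, with a higher power of the logarithm, holds for semidefinite formulations. Thus, for CVaR at a fixed level, replacing linear by worst-case scalarization changes the factor attainable in polynomial size from a constant to $n^{1-o(1)}$.

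The closest lower bounds come from combinatorial optimization. Braun et al. (2015) develop the theory of approximate formulations, and Braverman and Moitra (2013) prove a trade-off between size and accuracy for the clique problem. Our benchmark is modeled on the densest subhypergraph and minimum union problems, for which polynomial gaps are known in specific hierarchies of relaxations (Bhaskara et al., 2012; Chlamtáč and Manurangsi, 2018). We need a nearly linear gap against all formulations, and our instances must satisfy the preference relation at every weight vector. Following Kothari and Lin (2026), Pelleriti and Pokutta (2026) recently proved a general semidefinite rank bound and applied it to constant-factor approximation. We use their theorem in the semidefinite case. The sharper linear bound is proved directly. We know of no earlier published trade-off between size and accuracy for preference constraints with nonlinear scalarization.

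Section 2 fixes definitions. Section 3 constructs the approximations, and Section 4 proves the lower bounds. Section 5 lists the questions that remain open.

**2. Preliminaries** Throughout the paper $\Omega=\{\omega_1,\dots,\omega_n\}$ consists of equally likely scenarios, and larger outcomes are preferred. We write $[n]=\{1,\dots,n\}$, and logarithms have base 2.

**2.1 Coherent risk measures** Let $\rho$ be a coherent acceptability functional, so that $\rho$ is monotone, superadditive, positively homogeneous and translation equivariant. We always assume that $\rho$ is *law invariant*, which here means invariant under permutations of the scenarios. The risk of a random loss $V$ is $R(V)=-\rho(-V)$. We set $\psi(s)=R(\mathbf 1_J)$, where $J$ is any set of $s$ scenarios.

For $V\ge0$, replacing $V$ by $V\mathbf 1_J$ and averaging over the permutations of $J$ cannot increase the risk. Therefore

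$$R(V)\ \ge\ \frac{\psi(|J|)}{|J|}\sum_{\omega\in J}V(\omega)\qquad\text{for all nonempty }J\subset\Omega. \tag{1}$$

In particular, $R(V)\ge\mathbb E(V)$ and $\psi(s)\ge s/n$.

For $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1]$, the value $R(V)$ is the mean of the upper $\alpha$-tail of $V$. In this case $\psi(s)=\min\{1,s/(\alpha n)\}$, and $R(V)\le\mathbb E(V)/\alpha$ for $V\ge0$.

**2.2 Multivariate preference relations** Except in Section 3.2, we use the scalarization function $\varphi(\mathbf c,\mathbf x)=\min_{j\in[d]}c_jx_j$ and the unit simplex $C\subset\mathbb R^d_+$. Outcome vectors $\mathbf X$ and benchmarks $\mathbf Y$ are nonpositive, and we identify them with elements of $\mathbb R_-^{n\times d}$. The scalarized loss is

$$V_{\mathbf c}(\mathbf X)=-\varphi(\mathbf c,\mathbf X)=\max_{j\in[d]}c_j|X_j|.$$

The outcomes that are $\rho$-preferable to $\mathbf Y$ form the set

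$$\mathcal F_\rho(\mathbf Y)=\{\mathbf X\le0\ :\ R(V_{\mathbf c}(\mathbf X))\le R(V_{\mathbf c}(\mathbf Y))\ \text{ for all }\mathbf c\in C\}. \tag{2}$$

Likewise, $\mathcal F_{(1)}(\mathbf Y)$ and $\mathcal F_{(2)}(\mathbf Y)$ consist of those $\mathbf X\le0$ for which $\varphi(\mathbf c,\mathbf X)$ dominates $\varphi(\mathbf c,\mathbf Y)$ in the first and second order, respectively, for all $\mathbf c\in C$. First-order dominance is a pointwise inequality after a permutation of the scenarios, and SSD is equivalent to CVaR-preferability at all levels. Hence

$$\mathcal F_{(1)}(\mathbf Y)\subset\mathcal F_\rho(\mathbf Y),\qquad \mathcal F_{(1)}(\mathbf Y)\subset\mathcal F_{(2)}(\mathbf Y)=\bigcap_{\alpha\in(0,1]}\mathcal F_{\mathrm{CVaR}_\alpha}(\mathbf Y). \tag{3}$$

DEFINITION 2.1 *For $\kappa\ge1$, a set $\mathcal S$ is a $\kappa$-approximation of $\mathcal F$ if $\mathcal F\subset\mathcal S\subset\kappa\mathcal F$.*

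A $\kappa$-approximation of (2) admits every preferable outcome, and no outcome that it admits has more than $\kappa$ times the risk of the benchmark at any weight vector. Conservative approximations are covered as well: if $\kappa^{-1}\mathcal F\subset\mathcal S\subset\mathcal F$, then $\kappa\mathcal S$ is a $\kappa$-approximation.

**2.3 Formulations and factorizations** A *semidefinite formulation* describes $\mathcal S\subset\mathbb R^{n\times d}$ as the projection of a set given by linear equations and a linear matrix inequality of order $\ell$. It may use any number of continuous auxiliary variables, along with $t\ge0$ binary ones. Its *size* is $2^t(\ell+1)$. The formulation is *linear* if the matrix is diagonal, that is, if it consists of $\ell$ linear inequalities. A formulation may depend arbitrarily on $\mathbf Y$ and $\rho$. Like the constraints in the finite representation of Noyan and Rudolf (2016), it does not depend on an objective function.

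For a nonnegative matrix $M$, let $\operatorname{rank}_+M$ be the least number of nonnegative rank-one matrices that sum to $M$. Let $\operatorname{rank}_{\rm psd}M$ be the least order of positive semidefinite matrices $U_i,U'_j$ with $M_{ij}=\operatorname{tr}(U_iU'_j)$.

THEOREM 2.1 (Yannakakis, 1991; Gouveia et al., 2013) *Suppose that $\mathcal S$ has a semidefinite formulation of size $N$. Take finitely many points $\mathbf X_j\in\mathcal S$ and affine functions $g_i$ that are nonnegative on $\mathcal S$, and let $M_{ij}=g_i(\mathbf X_j)$. Then $\operatorname{rank}_{\rm psd}M\le N$. If the formulation is linear, then $\operatorname{rank}_+M\le N$.*

The usual statement has $t=0$ (see also Pelleriti and Pokutta, 2026, Theorem 2.4). The general case follows by grouping the points according to the values of the binary variables, since both ranks are subadditive.

The next result is needed only in Section 4.3. A random binary string is *$2D$-wise uniform* if every set of at most $2D$ of its bits is uniformly distributed.

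THEOREM 2.2 (Pelleriti and Pokutta, 2026, Main Theorem 1) *There are absolute constants $\beta_1,\beta_2>0$ for which the following holds. Let $x'$ and $x$ be uniform on finite sets, and let $\zeta(x')$ and $y(x)$ be $2D$-wise uniform strings of equal length, where $D\ge1$. Let $M(x',x)=G_x(\zeta(x'))\in[0,1]$, where each $G_x$ is a real polynomial of degree at most $D$ in the bits. For $0<\vartheta<1$, obtain $\tilde y$ from $y(x)$ by flipping the bits independently with probability $(1-\vartheta^2)/2$. If $\mathbb E\,G_x(\tilde y)\le-\delta<0$, then*

$$\beta_2\,(\operatorname{rank}_{\rm psd}M)^2\ \ge\ \delta\exp\big(\beta_1D(1-\vartheta)^{3/2}\big).$$

**3. Approximate Finite Representations** We say that a finite set $\tilde C\subset C$ *achieves the factor* $\kappa$ if imposing the preference constraint only for $\mathbf c\in\tilde C$ yields a $\kappa$-approximation. For CVaR and SSD, the master problems of Noyan and Rudolf (2016, Section 4) then give linear formulations of size $|\tilde C|$ times a polynomial in $n$ and $d$. The same is true for their finitely representable risk measures, where the polynomial also involves the length of the representation.

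**3.1 Weighted worst-case scalarization** We discretize the scalarized benchmark instead of the weights. The number of vectors is then independent of $d$.

THEOREM 3.1 *Let $\mathbf Y\le0$ be a benchmark, and let $s\in[n]$.*

(i) *There is a set of at most $\binom{n+s}{s}+1$ scalarization vectors that achieves the factor $1+1/\psi(s)$ for every law-invariant coherent $\rho$, and the factor $1+n/s$ for SSD.*

(ii) *If $s\le\alpha n$, there is a set of at most $2n(2e/\alpha)^s+2$ scalarization vectors that achieves the factor $3\alpha n/s$ for $\mathrm{CVaR}_\alpha$.*

PROOF. The constraints are homogeneous in $\mathbf c$, so we need not normalize the weights. Call a criterion $j$ *null* if $Y_j\equiv0$. If there are null criteria, we include one vector whose support is the set of all of them. Since $R(V)\ge\mathbb E(V)$, its constraint forces $X_j\equiv0$ for each null $j$. We may therefore delete these criteria.

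For $\mathbf m\in\mathbb Z_+^n$, viewed as a random variable, define the weights

$$c_j(\mathbf m)=\min\left\{\frac{1+m_i}{|Y_j(\omega_i)|}\ :\ Y_j(\omega_i)\ne0\right\},\qquad j\in[d].$$

Then $V_{\mathbf c}(\mathbf Y)\le1+\mathbf m$ holds exactly when $\mathbf c\le\mathbf c(\mathbf m)$. Consequently, if $\mathbf X$ satisfies the constraint at $\mathbf c(\mathbf m)$, then

$$V_{\mathbf c}(\mathbf Y)\le1+\mathbf m\quad\Longrightarrow\quad R(V_{\mathbf c}(\mathbf X))\le R(V_{\mathbf c(\mathbf m)}(\mathbf X))\le1+R(\mathbf m). \tag{4}$$

Let $\mathcal M_s$ be the set of the $\binom{n+s}{s}$ vectors in $\mathbb Z^n_+$ with sum at most $s$. Given $\mathbf c\in C$, rescale it so that the $s$ largest realizations of $\mathbf w=V_{\mathbf c}(\mathbf Y)$ sum to $s$. By (1) we have $R(\mathbf w)\ge\psi(s)$. Put $m_i=\max\{\lceil w_i\rceil-1,0\}$, so that $\mathbf m\le\mathbf w\le1+\mathbf m$. Every realization above 1 is among the $s$ largest, and thus $\mathbf m\in\mathcal M_s$.

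For part (i) we use the vectors $\mathbf c(\mathbf m)$ with $\mathbf m\in\mathcal M_s$. Then (4) gives

$$R(V_{\mathbf c}(\mathbf X))\le1+R(\mathbf w)\le(1+1/\psi(s))R(\mathbf w).$$

These vectors do not depend on $\rho$, so the claim for SSD follows from (3) and $\psi(s)\ge s/n$.

For part (ii) we use a standard random covering argument. Let $h=\lceil\alpha n\rceil$. A uniformly chosen $\mathbf m'\in\mathcal M_h$ satisfies $\mathbf m'\ge\mathbf m$ for a given $\mathbf m\in\mathcal M_s$ with probability at least

$$\frac{\binom{n+h-s}{n}}{\binom{n+h}{n}}=\frac{\binom hs}{\binom{n+h}{s}}\ge\left(\frac{h}{e(n+h)}\right)^s\ge\left(\frac{\alpha}{2e}\right)^s.$$

Since $|\mathcal M_s|<e^{2n}$, some list of $\lceil2n(2e/\alpha)^s\rceil$ elements of $\mathcal M_h$ contains an upper bound for every element of $\mathcal M_s$. We use the vectors $\mathbf c(\mathbf m')$ for this list. As $R(\mathbf m')\le h/(\alpha n)\le2$, implication (4) gives $R(V_{\mathbf c}(\mathbf X))\le3\le(3\alpha n/s)R(\mathbf w)$. □

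**3.2 Other min-biaffine functions** The next proposition places the worst-case function within the class $\varphi=\min_{t\in[T]}A_t$, where each $A_t(\mathbf c,\mathbf x)$ is affine in each of its arguments. Here we write $V_{\mathbf c}(\mathbf X)=-\varphi(\mathbf c,\mathbf X)$ for the function under discussion.

PROPOSITION 3.1 *Let $\rho=\mathrm{CVaR}_\alpha$.*

(i) *For linear scalarization on the unit simplex, with nonpositive outcomes and benchmark, the $d$ unit vectors achieve the factor $1/\alpha$.*

(ii) *Let $\varphi$ be min-biaffine with $T$ pieces, let $C$ be a nonempty polytope, and let $s\le\alpha n$ be a positive integer. There is a linear formulation whose size is $(nT)^s$ times a polynomial in $n$, $d$, $T$ and the number of inequalities of $C$, with the following properties. It admits every preferable $\mathbf X$ with $V_{\mathbf c}(\mathbf X)\ge0$ on $C$, and every $\mathbf X$ that it admits satisfies $R(V_{\mathbf c}(\mathbf X))\le(\alpha n/s)R(V_{\mathbf c}(\mathbf Y))$ on $C$.*

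PROOF. Part (i) follows from

$$R\Big(\sum_jc_j|X_j|\Big)\le\sum_jc_jR(|Y_j|)\le\frac1\alpha\mathbb E\Big(\sum_jc_j|Y_j|\Big)\le\frac1\alpha R\Big(\sum_jc_j|Y_j|\Big).$$

For part (ii), for every set $J$ of $s$ scenarios and every map $t:J\to[T]$ we require

$$-\sum_{\omega\in J}A_{t(\omega)}(\mathbf c,\mathbf X(\omega))\le\alpha n\,R(V_{\mathbf c}(\mathbf Y))\qquad\text{for all }\mathbf c\in C.$$

The right-hand side is the minimum of $\alpha n\eta+\sum_iw_i$ subject to $\mathbf w\ge0$ and $w_i\ge-A_t(\mathbf c,\mathbf Y(\omega_i))-\eta$ for all $i$ and $t$. Each requirement therefore states that an affine function of $(\mathbf c,\eta,\mathbf w)$, with coefficients affine in $\mathbf X$, is nonnegative on a fixed polyhedron. Linear programming duality turns this into a linear system of polynomial size.

Together the requirements say that the sum of the $s$ largest realizations of $V_{\mathbf c}(\mathbf X)$ is at most $\alpha nR(V_{\mathbf c}(\mathbf Y))$. This sum is always at least $sR(V_{\mathbf c}(\mathbf X))$. By (1), it is at most $\alpha nR(V_{\mathbf c}(\mathbf X))$ when $V_{\mathbf c}(\mathbf X)\ge0$. □

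**4. Lower Bounds on Formulation Size** We return to weighted worst-case scalarization. The following theorem asks little of a formulation: it has to admit only those outcomes that dominate the benchmark in the *first* order.

THEOREM 4.1 *There are absolute constants $\beta>0$ and $n_0$ with the following property. Let $n\ge n_0$, $a\ge2$, $s$ and $r$ be integers, put $q=\lfloor\log(n/s)\rfloor$, and assume that*

$$2^a\log^9n\le s\le2^{-4a-6}n,\qquad 32(q/a)^2\le r\le16\log^2n.$$

*Then there is a benchmark $\mathbf Y$ with entries in $\{0,-1\}$ and $d\le n2^{qr}$ criteria such that, whenever $\rho$ is law invariant and coherent and*

$$\mathcal F_{(1)}(\mathbf Y)\subset\mathcal S\subset\kappa\mathcal F_\rho(\mathbf Y)\qquad\text{with}\qquad1\le\kappa\le\frac{2^{-4a-6}}{\psi(s)}, \tag{5}$$

*the following statements hold.*

(i) *If $r\ge16(\log n)/a$, every linear formulation of $\mathcal S$ has size at least $2^{\beta s/(2^aq)}$.*

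(ii) *If $r=\lceil32(q/a)^2\rceil$, every semidefinite formulation of $\mathcal S$ has size at least $2^{\beta s/(2^aq^8)}$.*

The choice $a=2$ gives the counterpart of Theorem 3.1(i) announced in the introduction. Larger values of $a$ weaken the bound but need fewer criteria. We record the consequences for the two most common relations.

COROLLARY 4.1 *Fix $\alpha\in(0,1]$, let $\mathcal F$ be $\mathcal F_{\mathrm{CVaR}_\alpha}$ or $\mathcal F_{(2)}$, and let $n$ be sufficiently large. Implied constants may depend on the fixed parameters.*

(i) *Let $6\le\kappa\le n/\log^{10}n$. For some benchmark with $d=2^{O(\log^3n)}$, every linear formulation of a $\kappa$-approximation of $\mathcal F(\mathbf Y)$ has size $2^{\Omega(n/(\kappa\log\kappa))}$. For every benchmark, the factor $\kappa$ is achieved by $2^{O(n/\kappa)}$ scalarization vectors in the case of CVaR, and by $2^{O(n\log\kappa/\kappa)}$ in the case of SSD.*

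(ii) *Fix $\kappa\ge2$. For some benchmark with $d=O(n)$, every semidefinite formulation of a $\kappa$-approximation has size $2^{\Omega(n)}$. For every benchmark, $4^n$ scalarization vectors suffice.*

(iii) *Fix $\varepsilon\in(0,1)$, and let $1\le\kappa\le n^{1-\varepsilon}$. For some benchmark with $d=n^{O(1/\varepsilon^2)}$, every semidefinite formulation of a $\kappa$-approximation has size at least $2^{n^{1-\varepsilon}/\kappa}$.*

PROOF. Take $s=\lfloor2^{-4a-6}\alpha n/\kappa\rfloor$. By (3), a $\kappa$-approximation of either set satisfies (5) with $\rho=\mathrm{CVaR}_\alpha$.

For parts (i) and (ii) let $a=2$, so that $q=O(\log\kappa)$. Apply Theorem 4.1 with $r=\lfloor16\log^2n\rfloor$ and $r=8q^2$, respectively. The upper bounds follow from Theorem 3.1, applied with $\lceil3\alpha n/\kappa\rceil$, $\lceil n/(\kappa-1)\rceil$ and $n$ in place of $s$.

For part (iii) let $a=\lceil(\varepsilon/6)\log n\rceil$ and $r=\lceil32(q/a)^2\rceil=O(1/\varepsilon^2)$. Then $s/2^a=\Omega(n^{1-5\varepsilon/6}/\kappa)$. For large $n$ the hypotheses of Theorem 4.1 hold, and $\beta s/(2^aq^8)\ge n^{1-\varepsilon}/\kappa$. □

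Taking $\kappa=n^{1-2\varepsilon}$ in part (iii), with $\varepsilon<1/2$, gives the bound $2^{n^\varepsilon}$ on instances of polynomial size. This should be compared with the constant factor in Proposition 3.1(i). By our definition of size, part (ii) also shows that a mixed-binary formulation with polynomially many constraints needs $\Omega(n)$ binary variables.

The remainder of this section proves Theorem 4.1.

**4.1 A hard benchmark** We use the parameters

$$Q=2^q,\qquad W=2^a,\qquad\lambda=\frac qa,\qquad\gamma=\frac1{4\lambda},$$

$$u=r\left\lfloor\frac s{2r}\right\rfloor,\qquad k=\frac{uQ}{4W^4},\qquad L=\left\lfloor\frac u{12\lambda rW}\right\rfloor.$$

The hypotheses give $q\ge4a+6$, so $\lambda\ge4$ and $k$ is an integer multiple of $u$. If $n_0$ is large enough, then also $L\ge3$ and

$$\frac s4\le u\le\frac s2,\qquad uQ+u\le n,\qquad\frac n{32W^4}\le k\le\frac n3. \tag{6}$$

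The construction rests on a hypergraph with strong expansion. Its existence is a routine probabilistic fact, which we verify in Appendix A.

LEMMA 4.1 *There are $r$-element sets $e_1,\dots,e_k\subset[u]$ such that each $v\in[u]$ lies in exactly $kr/u$ of them, and any $j\le L$ of them cover at least $(1-\gamma)rj$ elements.*

Let $\Sigma$ be the field with $Q$ elements. We index $uQ$ of the scenarios by the pairs in $[u]\times\Sigma$ and call them *labels*. We call $u$ further scenarios *common*. The criteria are the pairs $(i,z)$ with $i\in[k]$ and $z\in\Sigma^{e_i}$, so $d=kQ^r$. The criteria with first entry $i$ form *block* $i$.

The benchmark component $Y_{(i,z)}$ equals $-1$ in the common scenarios and in the $r$ labels $(v,z_v)$ with $v\in e_i$. It is zero elsewhere. We call these $r$ scenarios the labels of $(i,z)$.

For a set $B$ of criteria, define the outcome $\mathbf X^B$ by $X^B_{(i,z)}(\omega_i)=-1$ for $(i,z)\in B$, with all other entries zero. A set $U$ of labels *hits* block $i$ if it contains all labels of some $(i,z)\in B$. We call $B$ *admissible* if every $U$ hits at most $|U|+u$ blocks.

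LEMMA 4.2 *If $B$ is admissible, then $\mathbf X^B\in\mathcal F_{(1)}(\mathbf Y)$.*

PROOF. Fix $\mathbf c\in C$ and $\eta\ge0$, and let $J=\{j:c_j>\eta\}$. If $J$ is empty, neither scalarized loss exceeds $\eta$. Otherwise, let $U$ consist of the labels of the criteria in $J$. Then $V_{\mathbf c}(\mathbf Y)>\eta$ in exactly $|U|+u$ scenarios. On the other hand, $V_{\mathbf c}(\mathbf X^B)>\eta$ only in scenarios $\omega_i$ for which $U$ hits block $i$, and there are at most $|U|+u$ of these. □

Admissibility restricts label sets of all sizes at once. Nevertheless, it holds with very high probability at the density

$$p=(W/Q)^r.$$

LEMMA 4.3 *Let $B$ be a random set of criteria whose intersections with the blocks are independent, and which contains each criterion with probability at most $p$. Then $B$ is inadmissible with probability at most $W^{-ru/2}$.*

PROOF. Fix a set $U$ of labels. Call $v\in[u]$ *heavy* if $U$ contains more than $Q/W^4$ labels with first entry $v$. Call block $i$ heavy if at least half of the elements of $e_i$ are heavy. There are at most $|U|W^4/Q$ heavy elements. By regularity, the number of heavy blocks is therefore at most

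$$\frac{|U|W^4}{Q}\cdot\frac{kr}{u}\cdot\frac2r=\frac{|U|}2.$$

In any other block, at most $Q^rW^{-2r}$ criteria have all their labels in $U$. Such a block is hit with probability at most $W^{-r}$.

If $U$ violates admissibility, it hits at least $h=\lceil|U|/2\rceil+u$ blocks that are not heavy. This has probability at most

$$\binom khW^{-rh}\le(ek/u)^hW^{-rh}\le(QW^{-r})^h.$$

The number of sets $U$ with a given value of $h$ is at most

$$\sum_{j\le2h}\binom{uQ}j\le Q^{2h}(1+1/Q)^{uQ}\le Q^{3h}.$$

Finally, $Q^4W^{-r}=W^{4\lambda-r}\le\frac12W^{-r/2}$. Summing over $h\ge u$ proves the claim. □

We next identify the constraints that are hard to enforce. For $x\in\Sigma^u$, let $\tau_i(x)=(i,x_{e_i})$ be the criterion that $x$ selects in block $i$. Let $\mathbf c^x$ put weight $1/k$ on each selected criterion, and consider the linear function

$$f_x(\mathbf X)=-\sum_{i\in[k]}X_{\tau_i(x)}(\omega_i).$$

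The selected criteria have only $u$ labels in total. Thus $V_{\mathbf c^x}(\mathbf Y)$ equals $1/k$ in $2u\le s$ scenarios and vanishes in the others. Applying (1) to $J=\{\omega_1,\dots,\omega_k\}$, and using $\psi(k)\ge k/n$, we obtain

$$R(V_{\mathbf c^x}(\mathbf Y))\le\frac{\psi(s)}k,\qquad R(V_{\mathbf c^x}(\mathbf X))\ge\frac{f_x(\mathbf X)}{nk}\quad\text{for all }\mathbf X\le0. \tag{7}$$

By (5), (6) and (7), every $\mathbf X\in\mathcal S$ satisfies $f_x(\mathbf X)\le\kappa\psi(s)n\le k/2$. By Lemma 4.2, $\mathcal S$ contains $\mathbf X^B$ for every admissible $B$. In view of Theorem 2.1, it remains to bound the ranks of the nonnegative matrix

$$M(x,B)=\frac k2-\big|\{i\in[k]:\tau_i(x)\in B\}\big|,\qquad x\in\Sigma^u,\ B\text{ admissible}. \tag{8}$$

**4.2 Linear formulations** We use hyperplane separation, as in Rothvoß (2017). The separating functional is a truncated likelihood ratio. This is the pseudo-calibration idea of Barak et al. (2019), which Brown-Cohen and Raghavendra (2020) brought to linear formulations. The decomposition in Step 1 below follows Göös et al. (2016) and Kothari et al. (2022).

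Let $x$ be uniform on $\Sigma^u$. Independently of $x$, let $B$ contain each criterion independently with probability $p$. For a criterion $j$ put $\chi_j=(\mathbf 1_{\{j\in B\}}-p)/p$. Direct calculation gives

$$\mathbb E\chi_j=0,\qquad\mathbb E|\chi_j|\le2,\qquad\mathbb E|\chi_j|^t\le p^{1-t}\quad\text{for }t\ge2. \tag{9}$$

With $m=\lfloor L/3\rfloor$, we define

$$\Lambda(x,B)=\sum_{I\subset[k],\ |I|\le2m}\chi_I,\qquad\text{where}\quad\chi_I=\prod_{i\in I}\chi_{\tau_i(x)}.$$

Put $\sigma=W^{-r/4}$ and $\theta=\sigma^2p$. The assumption $r\ge16(\log n)/a$ means that $\sigma\le n^{-4}$. By (6), it follows that $9k^2\sigma\le\sigma^{1/2}$, and hence

$$\sigma^m\sum_{|I|\le2m}2^{|I|}\le\sigma^m(2k+1)^{2m}\le\sigma^{m/2}. \tag{10}$$

Write $\tau_I=(\tau_i)_{i\in I}$. Prescribing $\tau_I(x)$ fixes $x$ on $\bigcup_{i\in I}e_i$, so Lemma 4.1 yields

$$\mathbb P(\tau_I(x)=z)\le Q^{-(1-\gamma)r|I|}=(\sigma\theta)^{|I|}\qquad\text{for all }z\text{ and }|I|\le3m. \tag{11}$$

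LEMMA 4.4 *For all functions $g(x)$ and $h(B)$ with values in $[0,1]$, we have $\mathbb E(\Lambda gh)\ge-3\sigma^{m/2}$.*

PROOF. *Step 1: decomposing $g$.* Start with the measure $\nu(x)=g(x)Q^{-u}$, and write $|\nu|$ for its total mass. As long as $|\nu|>\sigma^m$, choose a set $F\subset[k]$ of largest cardinality, subject to $|F|\le3m$, for which some $z$ satisfies

$$\nu(\tau_F=z)\ge\theta^{|F|}|\nu|.$$

The empty set always qualifies. Comparing with (11) gives $\sigma^{|F|}\ge|\nu|>\sigma^m$, and therefore $|F|<m$. Remove from $\nu$ its restriction to the event $\{\tau_F=z\}$, and repeat. The support shrinks at each step, so the process terminates.

Let $\mu$ be a removed piece, normalized to be a probability measure. Under $\mu$ the value of $\tau_F$ is constant. By the maximality of $F$,

$$\mu(\tau_I=z')\le\theta^{|I|}\qquad\text{for all }z'\text{ and all }I\subset[k]\setminus F\text{ with }|I|\le2m. \tag{12}$$

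The final remainder has mass at most $\sigma^m$. By (9) and (10), it contributes at least $-\sigma^{m/2}$ to $\mathbb E(\Lambda gh)$. The masses of the pieces sum to at most one, so it suffices to prove that each $\mu$ satisfies

$$\mathbb E_B\Big(h\int\Lambda\,d\mu\Big)\ge-2\sigma^{m/2}. \tag{13}$$

*Step 2: moment estimates.* For $I\subset[k]\setminus F$ with $|I|\le2m$, let $P_I(B)=\int\chi_I\,d\mu$. Different values of $\tau_I$ give orthogonal functions of $B$. Therefore (9) and (12) imply

$$\|P_I\|_2\le(\theta/p)^{|I|/2}=\sigma^{|I|}. \tag{14}$$

To estimate a higher moment, draw $x^1,\dots,x^{2m}$ independently from $\mu$. Then

$$\mathbb E_BP_I^{2m}=\mathbb E_{x^1,\dots,x^{2m}}\,\mathbb E_B\prod_{t\in[2m]}\prod_{i\in I}\chi_{\tau_i(x^t)}.$$

Call $(t,i)$ a *repeat* if $\tau_i(x^t)=\tau_i(x^{t'})$ for some $t'<t$, and let $K$ be the set of repeats. The inner expectation vanishes unless every criterion that occurs does so at least twice, which forces $|K|\ge m|I|$. In that case its absolute value is at most $p^{-|K|}$ by (9).

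Revealing the samples in order and using (12), we see that a given set $K$ arises with probability at most $(2m\theta)^{|K|}$. There are at most $2^{2m|I|}$ such sets, and $2m\theta/p=2m\sigma^2\le1$. Hence

$$\mathbb E_BP_I^{2m}\le(8m\sigma^2)^{m|I|}.$$

Let $P$ be the sum of the $P_I$ with $1\le|I|\le m$. Since $m\le k$, Minkowski's inequality gives

$$\|P\|_{2m}\le\sum_{j\ge1}\big(k\sigma\sqrt{8m}\big)^j\le6k^2\sigma\le\sigma^{1/2}. \tag{15}$$

*Step 3: proof of (13).* For $J\subset F$, the function $\chi_J$ does not depend on $x$ on the support of $\mu$. Thus $\int\Lambda\,d\mu$ is the sum of the terms $\chi_JP_I$ over all $J\subset F$ and $I\subset[k]\setminus F$ with $|I|+|J|\le2m$. The two factors of each term depend on different blocks, so they are independent.

By (9), (10) and (14), the terms with $|I|>m$ have total $L^1$-norm at most $\sigma^{m/2}$.

If $|I|\le m$, then every $J\subset F$ occurs. These terms therefore add up to $\Pi\cdot(1+P)$, where $\Pi=\prod_{i\in F}(1+\chi_{\tau_i})$. The variable $\Pi$ is nonnegative, has mean one, and is independent of $P$. Moreover, $h(1+P)\ge-P^{2m}$ holds pointwise, because $1+P$ is negative only if $|P|>1$. By (15),

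$$\mathbb E_B\big(h\,\Pi\,(1+P)\big)\ge-\mathbb E_BP^{2m}\ge-\sigma^m.$$

Adding the two contributions proves (13). □

PROOF OF THEOREM 4.1(i). For every $x$ and $i$, independence gives $\mathbb E_B\Lambda=1$ and

$$\mathbb E_B\big(\Lambda\mathbf 1_{\{\tau_i(x)\in B\}}\big)=p+(1-p)=1,$$

where only $I=\emptyset$ and $I=\{i\}$ contribute. If we extend formula (8) to all sets $B$, it follows that $\mathbb E(\Lambda M)=-k/2$.

We now discard the inadmissible sets. We have $|M|\le k/2$. Since $W^r\ge2k$ and $2m\le L$, we also have

$$|\Lambda|\le(1+k/p)^{2m}\le Q^{rL}\le2^u.$$

By Lemma 4.3, the inadmissible sets contribute at most $(k/2)2^uW^{-ru/2}\le k/4$ in absolute value. Hence

$$\mathbb E\big(\Lambda M\,\mathbf 1_{\{B\text{ admissible}\}}\big)\le-k/4. \tag{16}$$

Suppose that $\mathcal S$ has a linear formulation of size $N$. Then (8) is a sum of at most $N$ nonnegative rank-one matrices. Their entries are at most $k/2$, so each has the form $(k/2)g(x)h(B)$ with $g$ and $h$ taking values in $[0,1]$. Extend each $h$ by zero to the inadmissible sets. Lemma 4.4 and (16) give $3N\sigma^{m/2}k/2\ge k/4$. Since $m\ge u/(72\lambda rW)$, we conclude that

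$$\log(6N)\ge\frac{arm}8\ge\frac{a^2s}{2304\,qW}.$$

As $s/(qW)\ge\log^8n$, the claim follows for suitable $\beta$ and $n_0$. □

**4.3 Semidefinite formulations** We now select a submatrix of (8) to which Theorem 2.2 applies. Indexing the rows by a coset and counting agreeing blocks follows the stable set application of Pelleriti and Pokutta (2026). Error-correcting codes serve as local constraints in a similar way in Bhaskara et al. (2012).

PROOF OF THEOREM 4.1(ii). Since $a\ge2$ and $q\ge14$, we have $r\le8q^2\le Q$. Let $H$ be a generator matrix of a Reed–Solomon code over $\Sigma$ with length $r$ and dimension $r'=r-\lfloor2\gamma r\rfloor$. For every $w\ne0$, the vector $w^\top H$ has more than $2\gamma r$ nonzero entries. Order each $e_i$ arbitrarily, and put

$$y_i(x)=Hx_{e_i},\qquad y(x)=(y_1(x),\dots,y_k(x)).$$

We claim that, for uniform $x$, any $L$ of the vectors $y_i(x)$ are independent and uniform. Otherwise there is an identity $\sum_{i\in I}w_i^\top Hx_{e_i}=0$, valid for all $x$, in which $1\le|I|\le L$ and all $w_i$ are nonzero. By Lemma 4.1, at least $(1-2\gamma)r|I|$ elements lie in exactly one of the sets $e_i$ with $i\in I$. Some $e_i$ contains at least $(1-2\gamma)r$ such elements, and $w_i^\top H$ must vanish on all of them. This contradicts the choice of $H$.

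For $\xi\in(\Sigma^{r'})^k$, let $B(\xi)=\{(i,z):Hz=\xi_i\}$. If $\xi$ is uniform, then the blocks of $B(\xi)$ are independent, and each criterion is included with probability $Q^{-r'}\le Q^{-r}W^{r/2}\le p$. By Lemma 4.3, $B(\xi^0)$ is admissible for some $\xi^0$.

For $x'\in\Sigma^u$ put $\zeta(x')=\xi^0+y(x')$. The set $B(\zeta(x'))$ arises from $B(\xi^0)$ through the permutation $(v,z_v)\mapsto(v,z_v+x'_v)$ of the labels, so it is admissible too. Furthermore,

$$\frac1kM\big(x,B(\zeta(x'))\big)=G_x(\zeta(x'))\in[0,1],\qquad\text{where}\quad G_x(\xi)=\frac12-\frac1k\big|\{i:\xi_i=y_i(x)\}\big|.$$

Encode each element of $\Sigma$ by $q$ bits. Each $\xi_i$ then consists of $b=qr'\le8q^3$ bits, and $G_x$ has degree at most $b$. Both $y(x)$ and $\zeta(x')$ are $2D$-wise uniform for

$$D=\lfloor L/2\rfloor=\Omega\big(s/(Wq^3)\big).$$

Since $s\ge W\log^9n$, we have $D\ge b$ for large $n$.

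Take $\vartheta=1-1/(4b)$. Each bit is flipped with probability at most $1/(4b)$, so each $y_i(x)$ remains intact with probability at least $3/4$. Hence $\mathbb E\,G_x(\tilde y)\le-1/4$. By Theorems 2.1 and 2.2, the size $N$ of any semidefinite formulation satisfies

$$\ln(4\beta_2N^2)\ge\beta_1D(4b)^{-3/2}=\Omega\big(s/(Wq^8)\big).$$

As $s/(Wq^8)\ge\log n$, the claim follows for suitable $\beta$ and $n_0$. □

REMARK 4.1 *The loss of accuracy is visible in optimal values. The proofs use the second inclusion in (5) only through the inequalities $f_x\le k/2$. A formulation that admits $\mathcal F_{(1)}(\mathbf Y)$ and is smaller than the stated bound therefore admits an outcome with $f_x>k/2$ for some $x$. By (7), we have $f_x\le n\psi(s)$ on $\mathcal F_\rho(\mathbf Y)$. Such a formulation overestimates the maximum of the linear objective $f_x$ by a factor greater than $2^{-4a-6}/\psi(s)$.*

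REMARK 4.2 *The experiments of Noyan and Rudolf (2016) restrict the weights to a simplex shrunk toward its center, of the form $C_\delta=\delta C+(1-\delta)\mathbf 1/d$. Theorem 4.1 remains valid for $C_\delta$ whenever $s/n\le\delta\le1$, provided that the upper bound on $\kappa$ is halved. Indeed, the outcomes $\mathbf X^B$ remain dominant. For $\mathbf c=\delta\mathbf c^x+(1-\delta)\mathbf 1/d$ we have $V_{\mathbf c}(\mathbf X)\ge\delta V_{\mathbf c^x}(\mathbf X)$ and $V_{\mathbf c}(\mathbf Y)\le\delta V_{\mathbf c^x}(\mathbf Y)+1/d$. Since $1/d\le(s/n)^2/k\le\delta\psi(s)/k$, the estimate obtained from (7) loses at most a factor of two.*

**5. Conclusions** For weighted worst-case scalarization with equally likely scenarios and nonpositive outcomes, we have determined the cost of approximating CVaR and SSD constraints, up to polylogarithmic factors in the exponent, for factors $2\le\kappa\le n/\log^{10}n$. In the worst case, and to this precision, no linear, semidefinite or mixed-binary formulation improves on the master problem of Noyan and Rudolf with a well-chosen list of scalarization vectors. Proposition 3.1 shows that, for CVaR at a fixed level, linear scalarization is far easier to approximate. It also shows that a min-biaffine function with polynomially many pieces and nonnegative scalarized losses cannot be much harder.

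Two questions remain open. For CVaR at a fixed level, the exponents in Corollary 4.1(i) differ by a factor of $\log\kappa$, and we do not know which is correct. Also, our hard benchmarks have more criteria than scenarios. The lower bounds therefore say nothing about a fixed number of criteria, and they do not determine the best attainable factor as a function of $d$.

**Appendix A. Proof of Lemma 4.1** Split $[u]$ into $r$ parts of size $u/r$, and give each element $kr/u$ slots, so that each part has $k$ slots. Independently for each part, assign the indices $i\in[k]$ to its slots by a uniformly random bijection. Let $e_i$ consist of the $r$ elements whose slots receive $i$. Regularity holds by construction.

Fix $j\le L$ indices, and reveal their $rj$ slots one at a time. Within a part, an element that has already been used has fewer free slots than an unused one. Each step therefore repeats an element with conditional probability at most $jr/u$. With $h=\lceil\gamma rj\rceil$, the probability of at least $h$ repetitions is at most

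$$\binom{rj}h\left(\frac{jr}u\right)^h\le\left(\frac{ejr}{\gamma u}\right)^{\gamma rj}.$$

Here we used $j\le L\le j^*$, where $j^*=\gamma u/(erW)$, which ensures that the last base is less than one. The probability that the expansion property fails is thus at most

$$\sum_{j=1}^L\phi(j)^j,\qquad\text{where}\quad\phi(j)=\frac{ek}j\left(\frac{ejr}{\gamma u}\right)^{\gamma r}.$$

Put $t=\gamma r$, and note that $t\ge8\lambda\ge32$. The function $\phi$ is increasing, so

$$\phi(j)\le\phi(j^*)=\frac{e^2Qr}{4W^3\gamma}\,W^{-t}\le\frac14\cdot\frac{Qr}{\gamma}\,W^{-t}.$$

We have $Q=W^\lambda\le W^{t/8}$ and $r/\gamma=16\lambda^2t\le t^3\le2^{t/2}$. Hence $\phi(j)\le1/4$, and the failure probability is at most $1/3$. □
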